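\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}

\begin{document}
\title{Storage Cost of Erasure-Coded Key-Value Stores with Rate-Limited Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-version coding models the cost of keeping frequently updated data consistent in an erasure-coded key-value store. Each of $n$ servers receives a subset of $\nu$ ordered versions of a message, and a reader that shares at least $c$ servers with every write quorum must recover the latest complete version or a later one. Ali, Cadambe, Llorca and Tulino showed that the storage cost can drop when servers learn which versions their neighbors have received. In this paper, we ask how many bits of this side information are needed. Before encoding, each server may broadcast $b<\nu$ bits according to a deterministic gossip protocol. Suppose that the message is long, and that $c$ and the number of servers outside a write quorum are both constant fractions of $n$. With one round of gossip, we show that the optimal per-server cost, in units of one version, is $\Theta\big(\nu/((b+1)c)\big)$ when $(b+1)c\ge\nu\log\nu$, and we determine it within a factor $O(\log 2c)$ otherwise. With any number of rounds and $b\ge 8\lceil\log\nu\rceil^2$, the optimal cost is $\Theta(\min\{1,\sqrt\nu/c,\nu/(bc)\})$. Thus polylogarithmically many interactive bits reach the cost $O(\sqrt\nu/c)$, and raising the budget as far as $\sqrt\nu$ bits gains only a constant factor more. Our converses hold for all zero-error codes, including nonlinear codes that mix versions.
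\end{abstract}

\section{Introduction}

Key-value stores such as Dynamo \cite{Dynamo} keep each object on many servers, so that it stays available when some of them are slow or have crashed. Erasure coding provides this protection with much less memory than replication, as long as the object does not change. When several writes are in progress, however, different servers have received different versions. A coded fragment is useful only if enough other servers keep fragments that go with it, and a server cannot tell which of its versions these will be.

Wang and Cadambe \cite{WC} quantified this difficulty in the multi-version coding framework. If $\nu$ versions are in flight and read and write quorums overlap in $c\gg\nu$ servers, then servers that do not communicate need about $\nu/c$ units of storage each. Servers that know the entire system state need only $1/c$. Ali, Cadambe, Llorca and Tulino \cite{ACLT} interpolated between these extremes by means of a side information graph, along whose edges the servers gossip about the versions they have received.

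In their model, an edge delivers the entire state of a server, which is a list of $\nu$ bits. The gossip messages therefore grow linearly with the concurrency whose cost they are meant to remove. In this paper, we ask whether a short summary of the state would do as well. For instance, what can be gained if a server announces only a few version numbers, or a hash of its list? Since gossip delays writes, we also ask whether the same number of bits is worth more when it is spread over several rounds. To our knowledge, neither question has been studied.

We answer both when $c$ and the number of servers that a write may miss are proportional to the number of servers. For $c$ large compared with $\nu$, the answer is as follows, up to constant factors. In one round, $b$ bits divide the overhead $\nu$ by $b+1$, and no summary does better. With interaction, $O(\log^2\nu)$ bits reduce the overhead to $\sqrt\nu$. The overhead then stays at $\sqrt\nu$ until $b$ reaches $\sqrt\nu$, and from there on interaction has no advantage over a single round.

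The main difficulty is in the converses. The servers need not agree on a version, or even identify a good one, so a communication lower bound for finding a complete version does not by itself bound the storage. Moreover, a server may store an arbitrary function of many versions. We use a fixed point argument to reduce the storage bound, for every code, to a Hall-type condition on the states that the gossip fails to distinguish.

\section{Background and Summary of Contributions}

\subsection{Quorums and Multi-Version Coding}
In a quorum-based store \cite{ABD} with $n$ servers, a write is complete when $c_W$ servers have received it, and a read contacts $c_R$ servers. The two sets share at least $c=c_W+c_R-n$ servers. For versions of $K$ bits and no side information, the storage cost is at least $\frac{\nu}{c+\nu-1}K-O(1)$ when $n\ge c+\nu-1$, and separate erasure coding of the versions nearly attains this \cite{WC}. Other decoding requirements are considered in \cite{Khab}, and correlated versions in \cite{AC}. Storage lower bounds for asynchronous shared memory protocols appear in \cite{CWL,SCCK}. None of these bounds is parameterized by the amount of gossip.

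\subsection{Side Information and Communication Complexity}
The closest work to ours is \cite{ACLT}. It achieves the cost $K/(c-(\nu-1)\overline m_{\mathcal G})$ whenever the denominator is positive, where $\overline m_{\mathcal G}$ is a functional of the side information graph $\mathcal G$. It also proves converses for $\nu=2$. That work restricts who hears whom, whereas we restrict how much is said.

A related problem in communication complexity is mostly set disjointness. Players hold subsets of a $\nu$-element set, and must distinguish disjoint sets from sets in which one element is shared by a fixed fraction, less than one, of the players. Kamath, Price and Woodruff \cite{KPW} showed that deterministic protocols need $\Omega(\nu)$ bits in total. This suggests that gossip is of little use when $bn\ll\nu$. Our results concern the storage cost itself, and cover budgets far above this threshold.

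\subsection{Contributions}
We measure the storage per server in units of $K$, as $K\to\infty$. Gossip is deterministic, decoding has zero error, and $0\le b<\nu$.
\begin{enumerate}
\item For all quorum sizes, we give a one-round code with cost at most $\lceil\nu/(b+1)\rceil/c$. We also give an interactive code that uses $8\lceil\log\nu\rceil^2$ bits per server and has cost $O(\sqrt{\nu n/c}\,/c)$.
\item For $n-c_W=\Omega(c)$, we prove that every one-round code has cost
\[
\Omega\Big(\big((b+1)c/\nu+\log\nu\big)^{-1}\Big).
\]
\item For $n-c_W=\Omega(c)$, we prove that every code, with any number of rounds, has cost
\[
\Omega\Big(\min\big\{1,\ \sqrt\nu/c,\ \nu/((b+1)c)\big\}\Big).
\]
We also show that this bound is false without an assumption on $n-c_W$.
\end{enumerate}
Corollary \ref{cor:main} combines these results when $c$ and $n-c_W$ are both $\Omega(n)$.

\subsection*{Organization of the paper}
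Section \ref{sec:model} defines the model. Section \ref{sec:codes} presents the constructions, and Section \ref{sec:lower} the lower bounds, whose proofs are in the appendices. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

We write $[i]=\{1,\dots,i\}$, and use $\log$ and $\ln$ for the binary and natural logarithms. Apart from the side information, the model is that of \cite{ACLT}.

There are $n$ servers and $\nu\ge2$ versions $\bW_1,\dots,\bW_\nu\in[2^K]$, where a larger index means a later version. For $S\subseteq[\nu]$, let $\bW_S=(\bW_u)_{u\in S}$. Server $i$ receives an arbitrary set of versions $\bS(i)\subseteq[\nu]$, called its state, and $\bS=(\bS(1),\dots,\bS(n))$ is the system state. A version is \emph{complete} if at least $c_W$ servers have it. When there is a complete version, $L_{\bS}$ denotes the latest one. The quorum sizes satisfy $c_W,c_R\le n$ and $c=c_W+c_R-n\ge1$.

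\begin{definition}[Gossip protocol]\label{def:gossip}
A \emph{$b$-bit gossip protocol} runs for a finite number of rounds. In each round, every server $i$ broadcasts a possibly empty binary string. The length of this string is determined by the broadcasts of the earlier rounds, and its content is determined by those broadcasts and $\bS(i)$. In every system state, each server broadcasts at most $b$ bits in total. The list of all broadcasts is the \emph{transcript} $\tau(\bS)$.
\end{definition}

\begin{definition}[Multi-version code with $b$-bit side information]
Such a code consists of a $b$-bit gossip protocol and
\begin{itemize}
\item encoding functions $\varphi^{(i)}_{\tau,S}\colon[2^K]^{|S|}\to[q]$, for every server $i$, transcript $\tau$ and set $S\subseteq[\nu]$;
\item decoding functions $\psi^{(\cR)}_{\bS}\colon[q]^{c_R}\to[2^K]$, for every set $\cR$ of $c_R$ servers and every state $\bS$ that has a complete version.
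\end{itemize}
For all such $\cR$ and $\bS$, and all $\bW_{[\nu]}$, we require
\[
\psi^{(\cR)}_{\bS}\Big(\big(\varphi^{(i)}_{\tau(\bS),\bS(i)}(\bW_{\bS(i)})\big)_{i\in\cR}\Big)=\bW_u\quad\text{for some }u\ge L_{\bS}.
\]
\end{definition}
The index $u$ may depend on the values of the versions. As in \cite{ACLT}, the model describes one snapshot of the system, in which all gossip has been delivered.

\begin{definition}[Storage cost]
The \emph{normalized storage cost} of a code is $(\log q)/K$. Fix $n,c_W,c_R,\nu$ and $b$. We denote by $\alpha_1(b)$ the lower limit, as $K\to\infty$, of the least normalized cost of a code whose protocol has one round. We define $\alpha_\infty(b)$ in the same way, with no restriction on the number of rounds.
\end{definition}

Clearly $\alpha_\infty(b)\le\alpha_1(b)$. The case $b=0$ is the setting without side information, and $b=\nu$ corresponds to the complete graph in \cite{ACLT}. Since every server hears every broadcast, our lower bounds remain valid when the broadcasts are heard only along the edges of a graph.

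\section{Coding With Rate-Limited Side Information}\label{sec:codes}

By the \emph{$k$-fragment} of a version at server $i$, we mean the $i$-th symbol of its encoding under an $(n,k)$ Reed--Solomon code. For large $K$, it has $\lceil K/k\rceil$ bits. The $k$-fragments of a version at any $k$ servers determine that version.

\subsection{One Round}
A simple rule from \cite{WC} is that each server stores a fragment of its latest version, and the reader relies on the pigeonhole principle. We use the gossip to confine this rule to a short interval of versions. The chosen interval need not contain a complete version.

\begin{construction}\label{con:one}
Let $0\le b<\nu$ and $w=\lceil\nu/(b+1)\rceil$. Split $[\nu]$ into consecutive intervals $I_0<I_1<\dots<I_b$, each of size at most $w$. For every $j\in[b]$, each server broadcasts one bit that says whether it has a version in $I_j$. Let $j^*$ be the largest index for which at least $c_W$ servers say yes, with $j^*=0$ if there is none. A server that has a version in $I_{j^*}$ stores the $\lceil c/w\rceil$-fragment of its latest version in $I_{j^*}$.
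\end{construction}

\begin{theorem}\label{thm:ach1}
For $0\le b<\nu$, Construction \ref{con:one} is a one-round code with $b$-bit side information, and
\[
\alpha_1(b)\le\frac1{\lceil c/w\rceil}\le\min\Big\{1,\ \frac1c\Big\lceil\frac{\nu}{b+1}\Big\rceil\Big\}.
\]
\end{theorem}
\begin{proof}
Let $L_{\bS}\in I_j$, so that $j\le j^*$. At least $c_W$ servers have a version $u\ge L_{\bS}$ in $I_{j^*}$. Indeed, if $j=j^*$ we can take the servers that have $L_{\bS}$, and if $j<j^*$ we can take those that said yes for $j^*$. The reader contacts at least $c$ of these servers. Each stores a fragment of a version $u\ge L_{\bS}$ in $I_{j^*}$, so at least $\lceil c/w\rceil$ of them store fragments of the same version.
\end{proof}

\subsection{Several Rounds}
The intuition for the next construction is as follows. Let each server keep small fragments of its $s$ latest versions. This suffices unless many servers have $s$ versions later than $L_{\bS}$. In that case, a random set of $O(\nu/s)$ versions meets most of their lists. If the servers agree on such a set, they can apply the pigeonhole rule within it. The two parts cost about $s/c$ and $\nu/(sc)$, which balance at $s\approx\sqrt\nu$.

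The servers find the set deterministically, by the method of conditional expectations over a small hash family. This technique is due to Luby \cite{Luby}, and was used with short broadcasts by Censor-Hillel, Parter and Schwartzman \cite{CPS}.

\begin{construction}\label{con:many}
Let $s=\lceil2\sqrt{\nu n/c}\,\rceil$, $h=\lceil\log\nu\rceil$ and $Q=2^h$, and assume $s<\nu$. Identify $[\nu]$ with a subset of $\mathbb F_Q$, and fix $Z\subseteq\mathbb F_Q$ with $|Z|=s$. A \emph{seed} is a pair $\sigma=(x,y)\in\mathbb F_Q^2$ with $x\ne0$. It defines the set
\[
U_\sigma=\{u\in[\nu]:xu+y\in Z\},\qquad |U_\sigma|\le s.
\]
Let $T_i$ consist of the $s$ latest versions in $\bS(i)$, or of all of $\bS(i)$ if it has fewer. A seed $\sigma$ \emph{misses} server $i$ if $|T_i|=s$ and $T_i\cap U_\sigma=\emptyset$.

\emph{Gossip.} Fix a number of rounds $r\ge1$, and let $a=2^{\lceil2h/r\rceil}$. Initially all seeds are candidates. In each round, the $N$ current candidates are split by a fixed rule into at most $a$ nonempty parts, each of size at most $\lceil N/a\rceil$. For each part, every server broadcasts the number of seeds in that part which miss it, using $2h$ bits. The servers keep the first part that minimizes the average number of servers missed per seed. Since there are fewer than $Q^2\le a^r$ seeds, a single seed $\sigma^*$ remains after $r$ rounds.

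\emph{Storage.} Server $i$ stores the $\lceil c/4\rceil$-fragment of each version in $T_i$. If $T_i\cap U_{\sigma^*}$ is nonempty, it also stores the $\lceil c/(4s)\rceil$-fragment of the latest version in this intersection.
\end{construction}

\begin{theorem}\label{thm:ach2}
Let $h=\lceil\log\nu\rceil$. For every $r\ge1$, there are $r$-round codes with $b=2hr\,2^{\lceil2h/r\rceil}=O(r\nu^{2/r}\log\nu)$ whose normalized cost, as $K\to\infty$, is at most
\[
\frac8c\Big\lceil2\sqrt{\nu n/c}\,\Big\rceil.
\]
In particular, $r=2h$ rounds and $b=8h^2$ bits suffice for this cost.
\end{theorem}
\begin{proof}
The claimed cost is $8s/c$. If $s\ge\nu$, each server can store the $c$-fragment of every version it has, with no gossip. Otherwise we use Construction \ref{con:many}. Each of its two kinds of fragments costs at most $4s/c$ in total.

We first show that $\sigma^*$ misses at most $c/2$ servers. For a uniform seed and distinct $u,v$, the pair $(xu+y,xv+y)$ is uniform over pairs of distinct field elements. Hence the events $u\in U_\sigma$ have probability $s/Q$ and nonpositive covariances. If $|T_i|=s$, then $|T_i\cap U_\sigma|$ has mean $s^2/Q$ and variance at most $s^2/Q$. By Chebyshev's inequality and $Q<2\nu$,
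\[
\Pr[\sigma\text{ misses }i]\le\frac Q{s^2}\le\frac c{2n}.
\]
So the average number of missed servers over the candidates starts at no more than $c/2$. No round increases this average.

At least $c$ of the contacted servers have $L_{\bS}$, and at least $c/2$ of these are not missed by $\sigma^*$. We consider two cases for the latter servers.
\begin{itemize}
\item \textbf{Case 1} (at least $c/4$ of them have $L_{\bS}\in T_i$). Their $\lceil c/4\rceil$-fragments determine version $L_{\bS}$.
\item \textbf{Case 2} (at least $c/4$ of them have $L_{\bS}\notin T_i$). For each such server, $T_i$ consists of $s$ versions later than $L_{\bS}$. As the server is not missed, it stores the $\lceil c/(4s)\rceil$-fragment of a version in $U_{\sigma^*}$ that is later than $L_{\bS}$. Since $|U_{\sigma^*}|\le s$, at least $\lceil c/(4s)\rceil$ of them choose the same version, which is then decodable.\qedhere
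\end{itemize}
\end{proof}

\begin{remark}\label{rem:smallf}
Interaction can do much more when $f=n-c_W$ is very small. We adapt the standard blackboard protocol for computing a union of sets (see \cite{PVZ}). Call a version \emph{open} while it has been named at most $f$ times. The servers speak in turn, and each names the latest open version that it lacks, if any. This takes $\lceil\log(\nu+1)\rceil$ bits per server.

A complete version stays open, so the latest version $u$ that is open at the end satisfies $u\ge L_{\bS}$. Every server that lacks $u$ has named a version, and at most $f+(\nu-1)(f+1)$ names are given in all. As $c_R=c+f$, the reader meets at least $k=c-(\nu-1)(f+1)$ servers that have $u$. If $k\ge1$, storing $k$-fragments of $u$ gives the cost $1/k$, which is close to $1/c$ when $\nu(f+1)\ll c$. Thus Theorem \ref{thm:conv2} below must depend on $n-c_W$.
\end{remark}

\section{Lower Bounds on the Storage Costs}\label{sec:lower}

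In this section and the appendices, we assume $c_W<n$ and set
\begin{equation}\label{eq:delta}
g=\min\{c,\ n-c_W\},\qquad m=c+g,\qquad \delta=g/m.
\end{equation}
Thus $0<\delta\le1/2$ and $m\le\min\{2c,c_R\}$. If $n-c_W=\Omega(c)$, then $\delta=\Omega(1)$.

\subsection{A Hall-type lower bound}
Fix a set $\cR$ of $c_R$ servers and a subset $\cJ\subseteq\cR$ of $m$ \emph{active} servers. We consider only states in which the servers outside $\cR$ have every version and those in $\cR\setminus\cJ$ have none. We identify such a state with the tuple $(\bS(j))_{j\in\cJ}$. Since $c_W=(n-c_R)+c$, a version is complete exactly when at least $c$ active servers have it, that is, when at most $g$ of them lack it.

\begin{definition}[Confusable product]
For each $j\in\cJ$, let $\cF_j$ be a nonempty family of subsets of $[\nu]$. The product $\prod_{j\in\cJ}\cF_j$ is \emph{confusable} if all its tuples have the same transcript and each of them has a complete version. For $B\subseteq[\nu]$, the set of servers that cannot avoid $B$ is
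\[
\Gamma(B)=\{j\in\cJ: S\cap B\ne\emptyset\text{ for every }S\in\cF_j\}.
\]
\end{definition}

\begin{lemma}\label{lem:hall}
Suppose that the gossip protocol of a code has a confusable product with $|\Gamma(B)|\le t|B|$ for every nonempty $B\subseteq[\nu]$, where $t\ge0$. Then
\[
\log q\ge\frac{K-\nu-m\nu^2}{t+1}.
\]
\end{lemma}

The proof is in Appendix \ref{app:hall}, and its main idea is the following. We put a price on each version and give each server its cheapest states in $\cF_j$. A fixed point theorem yields prices at which every version of positive price is returned by the decoder for some tuple of cheapest states. Let $B$ be the set of these versions. Servers outside $\Gamma(B)$ avoid $B$ altogether. Generic prices leave fewer than $|B|$ ties among the remaining servers. So, given the other versions, all the versions in $B$ can be recovered from fewer than $|\Gamma(B)|+|B|$ stored symbols.

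Equilibrium prices at which only a few agents are undecided are familiar from markets with nonconvex preferences \cite{Starr}. Topological proofs of Hall-type theorems appear in \cite{AH}.

\subsection{Lower bound for one round}
\begin{theorem}\label{thm:conv1}
Let $c_W<n$, and let $\delta$ be as in \eqref{eq:delta}. For every $b\ge0$,
\[
\alpha_1(b)\ge\left(\frac{2(b+2)c}{\delta\nu}+\log(4\nu)\right)^{-1}.
\]
\end{theorem}

The proof is in Appendix \ref{app:one}. We give each active server at least a $1-\delta$ fraction of the versions, which forces some version to be complete. We then withhold versions from all active servers, as long as doing so sharply reduces the number of strings they can send. There are only $mb$ bits to lose, so this process stops early. When it stops, a random transcript among those that remain rarely prevents a server from avoiding a further small set of versions. The stopping rule is similar to the density-restoring arguments of communication complexity \cite{GLMWZ}.

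\subsection{Lower bound for any number of rounds}
\begin{theorem}\label{thm:conv2}
There is an absolute constant $\eta>0$ with the following property. Let $c_W<n$, and let $\delta$ be as in \eqref{eq:delta}. For every $b\ge0$,
\[
\alpha_\infty(b)\ge\eta\,\delta^6\min\Big\{1,\ \frac{\sqrt\nu}{c},\ \frac{\nu}{(b+1)c}\Big\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:many}. Dense states are of no use here, because interaction finds a small set that meets most of them. We instead split the versions into about $\max\{\sqrt\nu,b\}$ blocks and give each server one version from each block. We start from a tuple in which no version is popular. The blowing-up phenomenon \cite{AGK} lets us move most servers close to one common state without changing the transcript, and this creates a complete version. We show that the move can leave any small set of blocks untouched. Hence a server can still avoid every small set of versions that it avoided at the start.

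\begin{corollary}\label{cor:main}
Fix $\xi>0$, and suppose that $c\ge\xi n$, $n-c_W\ge\xi n$ and $0\le b<\nu$. The following hold with implied constants that depend only on $\xi$.
\begin{enumerate}
\item If $(b+1)c\ge\nu\log\nu$, or $b+1\ge\sqrt\nu$, or $\nu\ge c^2$, then
\[
\alpha_1(b)=\Theta\Big(\min\Big\{1,\ \frac{\nu}{(b+1)c}\Big\}\Big).
\]
In all other cases, $\alpha_1(b)$ is within a factor $O(\log 2c)$ of this expression.
\item If $b\ge8\lceil\log\nu\rceil^2$, then
\[
\alpha_\infty(b)=\Theta\Big(\min\Big\{1,\ \frac{\sqrt\nu}{c},\ \frac{\nu}{bc}\Big\}\Big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
We have $n/c\le1/\xi$, so the upper bounds follow from Theorems \ref{thm:ach1} and \ref{thm:ach2}. Also $g\ge\xi n$ and $m\le n$, so $\delta\ge\xi$. Theorem \ref{thm:conv2} gives the lower bound in part 2. It gives the lower bound in part 1 when $b+1\ge\sqrt\nu$ or $\nu\ge c^2$, because the term $\sqrt\nu/c$ is then redundant. Theorem \ref{thm:conv1} gives it when $(b+1)c\ge\nu\log\nu$. In the remaining cases $\log(4\nu)\le2\log(2c)$, and Theorem \ref{thm:conv1} loses at most a factor $O(\log2c)$.
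\end{proof}

In particular, under these quorum assumptions and as $c,\nu\to\infty$, coming within a constant factor of the centralized cost $1/c$ requires $b=\Omega(\nu)$, however many rounds are used. For that purpose, the full state reports of \cite{ACLT} can be shortened by at most a constant factor. Table \ref{tab:summary} compares the regimes.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Bits per server & One round & Any number of rounds\\ \hline
$b=0$ & $\Theta(\nu/c)$ & $\Theta(\nu/c)$\\ \hline
$8\lceil\log\nu\rceil^2\le b\le\sqrt\nu$ & $\Theta(\nu/(bc))$ & $\Theta(\sqrt\nu/c)$\\ \hline
$\sqrt\nu\le b<\nu$ & $\Theta(\nu/(bc))$ & $\Theta(\nu/(bc))$\\ \hline
\end{tabular}
\caption{Optimal normalized storage cost when $c$ and $n-c_W$ are $\Omega(n)$ and $c\ge\nu\log\nu$.}
\label{tab:summary}
\end{table}

\begin{remark}
The proofs never use the condition $u\ge L_{\bS}$. Theorems \ref{thm:conv1} and \ref{thm:conv2} therefore hold even if the reader may return any version whenever some version is complete.
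\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[One bit of gossip]
Consider the system from \cite{ACLT} with $n=25$, $c_W=c_R=23$ and $\nu=3$, so that $c=21$. Without side information, the normalized cost is at least $3/23$. With one bit per server, Construction \ref{con:one} has cost $1/11$, a saving of about $30\%$. With two bits, it has the centralized cost $1/21$.
\end{example}

\begin{example}[Two-thirds quorums]
Let $n=3c$ and $c_W=c_R=2c$, so that $\delta=1/2$. For fixed $\nu$ and $b<\nu$, Theorems \ref{thm:ach1} and \ref{thm:conv1} give
\[
\frac{\nu}{4(b+2)}-o(1)\le c\,\alpha_1(b)\le\Big\lceil\frac{\nu}{b+1}\Big\rceil\qquad(c\to\infty).
\]
When $1\ll b\ll\nu$, no one-round summary, combined with any code, improves on Construction \ref{con:one} by more than a factor of about four in this limit.
\end{example}

\begin{example}[Rounds versus storage]
Keep the same quorums, and let $\nu\to\infty$ with $c\ge\nu\log\nu$. With $b=\lceil\nu^{1/4}\rceil$, the optimal one-round cost is $\Theta(\nu^{3/4}/c)$. By Theorem \ref{thm:ach2}, nine rounds with the same total budget achieve $O(\sqrt\nu/c)$. By Theorem \ref{thm:conv2}, further rounds improve this by at most a constant factor. Reaching the cost $O(\sqrt\nu/c)$ takes $\Omega(\sqrt\nu)$ bits in one round, but only $O(\log^2\nu)$ bits in $O(\log\nu)$ rounds.
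\end{example}

\section{Conclusion}\label{sec:conclusion}
We have studied how the storage cost of multi-version coding depends on the number of gossip bits. When the quorum overlap and the number of servers outside a write quorum are proportional to $n$, our one-round bounds match up to a constant factor, except in one range where a factor $O(\log2c)$ remains. Under the same assumptions, our interactive bounds match up to a constant factor for all $8\lceil\log\nu\rceil^2\le b<\nu$. We have not determined the interactive cost for all smaller budgets, or the least number of rounds that improves on one round by an unbounded factor. We also do not know whether the one-round bound keeps its order when $n-c_W=o(c)$.

\appendices
\section{Proof of Lemma \ref{lem:hall}}\label{app:hall}

We use Kakutani's theorem \cite{Kakutani}: if $\Delta$ is a nonempty compact convex subset of a Euclidean space, and $F$ assigns to each point of $\Delta$ a nonempty convex subset of $\Delta$ and has a closed graph, then $\pi\in F(\pi)$ for some $\pi\in\Delta$.

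\begin{proof}
\textbf{Step 1: Prices.} Choose positive real weights $\omega_{j,S,u}$, for $j\in\cJ$, $S\in\cF_j$ and $u\in S$, that are algebraically independent over $\mathbb Q$. Let $\Delta$ be the simplex of probability vectors on $[\nu]$. For $\pi\in\Delta$, define
\[
P_{j,S}(\pi)=\sum_{u\in S}\omega_{j,S,u}\,\pi_u,
\]
and let $\cM_j(\pi)$ be the set of $S\in\cF_j$ that minimize $P_{j,S}(\pi)$. Let $B$ be the support of $\pi$. If $j\notin\Gamma(B)$, the minimum is zero, so
\begin{equation}\label{eq:avoid}
S\cap B=\emptyset\qquad\text{for all }j\in\cJ\setminus\Gamma(B)\text{ and }S\in\cM_j(\pi).
\end{equation}
For the other servers, we claim that
\begin{equation}\label{eq:ties}
\sum_{j\in\Gamma(B)}|\cM_j(\pi)|\le|\Gamma(B)|+|B|-1\le(t+1)|B|.
\end{equation}

To see this, fix one $S_j^0\in\cM_j(\pi)$ for each $j\in\Gamma(B)$. Every other $S\in\cM_j(\pi)$ meets $B$, so we can mark one weight $\omega_{j,S,u}$ with $u\in S\cap B$. The equation $P_{j,S}(\pi)=P_{j,S_j^0}(\pi)$ contains this weight with coefficient $\pi_u>0$, and contains no other marked weight. Hence all weights lie in the field generated over $\mathbb Q$ by the unmarked weights and $(\pi_u)_{u\in B}$. These coordinates sum to one, so the transcendence degree of the field is at most the number of unmarked weights plus $|B|-1$. By algebraic independence, at most $|B|-1$ weights are marked. This proves \eqref{eq:ties}.

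\textbf{Step 2: A fixed point.} Fix the values $\bW_{[\nu]}$. For $u\in[\nu]$, let $C_u$ be the set of $\pi\in\Delta$ such that, for some tuple in $\prod_j\cM_j(\pi)$, the output of the decoder for $\cR$ equals $\bW_u$. A given tuple belongs to $\prod_j\cM_j(\pi)$ for a closed set of $\pi$, and there are finitely many tuples. So each $C_u$ is closed. Every tuple of the confusable product has a complete version, so the sets $C_u$ cover $\Delta$. Define
\[
F(\pi)=\{\pi'\in\Delta:\ \pi\in C_u\text{ for every }u\text{ with }\pi'_u>0\}.
\]
This is a nonempty face of $\Delta$. The graph of $F$ is the intersection over $u$ of the closed sets $\{(\pi,\pi'):\pi\in C_u\text{ or }\pi'_u=0\}$, and is therefore closed.

Let $\pi$ be a fixed point of $F$, and let $B$ be its support. For each $u\in B$, there is a tuple $\bS^u\in\prod_j\cM_j(\pi)$ at which the decoder outputs $\bW_u$. Make one such choice, and call $\big(B,(\bS^u)_{u\in B}\big)$ the \emph{pattern} of $\bW_{[\nu]}$.

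\textbf{Step 3: Counting.} There are at most $2^{\nu+m\nu^2}$ patterns, so one pattern is shared by at least $2^{\nu K-\nu-m\nu^2}$ values of $\bW_{[\nu]}$. Fix this pattern, and let $\tau$ be the common transcript of the product. By \eqref{eq:ties}, there are at most $(t+1)|B|$ distinct pairs $(j,S)$ with $j\in\Gamma(B)$ and $S=\bS^u(j)$ for some $u\in B$.

For each $\bW_{[\nu]}$ with this pattern, record $\bW_{[\nu]\setminus B}$ and the symbols $\varphi^{(j)}_{\tau,S}(\bW_S)$ of these pairs. In each state $\bS^u$, the symbols of the servers in $\Gamma(B)$ are part of the record. The other servers of $\cR$ have no version in $B$, either by \eqref{eq:avoid} or because they have no version at all. Their symbols can thus be computed from $\bW_{[\nu]\setminus B}$. Applying $\psi^{(\cR)}_{\bS^u}$ now yields $\bW_u$ for each $u\in B$. So the record determines $\bW_{[\nu]}$, and
\[
\nu K-\nu-m\nu^2\le(\nu-|B|)K+(t+1)|B|\log q.
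\]
Rearranging and dividing by $|B|\ge1$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:conv1}}\label{app:one}
\begin{proof}
Fix a one-round $b$-bit protocol. Call $S\subseteq[\nu]$ \emph{large} if it omits at most $\delta\nu$ versions. If all active servers have large states, then some version is omitted by at most $\delta m=g$ of them, and is therefore complete.

\textbf{Step 1: Withholding versions.} For $j\in\cJ$ and $Y\subseteq[\nu]$, let $D_j(Y)$ be the set of strings that server $j$ sends in large states disjoint from $Y$. This set shrinks as $Y$ grows, has at most $2^b$ elements, and is nonempty exactly when $|Y|\le\delta\nu$. Put
\[
\lambda=\frac{m(1+b\ln2)}{\delta\nu},\qquad\Psi(Y)=\lambda|Y|+\sum_{j\in\cJ}\ln|D_j(Y)|.
\]
Choose $Y$ to minimize $\Psi$ subject to $|Y|\le\delta\nu$. Then
\begin{equation}\label{eq:Y}
\lambda|Y|\le\Psi(Y)\le\Psi(\emptyset)\le mb\ln2.
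\end{equation}
For $B\subseteq[\nu]$, let $p_j(B)=1-|D_j(Y\cup B)|/|D_j(Y)|$. We claim that
\begin{equation}\label{eq:mean}
\sum_{j\in\cJ}p_j(B)\le\lambda|B|.
\end{equation}
If $|Y\cup B|\le\delta\nu$, then the inequality $1-x\le\ln(1/x)$ and the minimality of $Y$ give
\[
\sum_{j\in\cJ}p_j(B)\le\sum_{j\in\cJ}\ln\frac{|D_j(Y)|}{|D_j(Y\cup B)|}\le\lambda|B\setminus Y|.
\]
Otherwise \eqref{eq:Y} gives $\lambda|B|>\lambda\delta\nu-\lambda|Y|\ge m$, and \eqref{eq:mean} holds because each $p_j(B)\le1$.

\textbf{Step 2: Choosing the transcript.} Choose $a_j$ uniformly from $D_j(Y)$, independently for $j\in\cJ$. Let $\cF_j$ be the family of large states disjoint from $Y$ in which server $j$ sends $a_j$. Each $\cF_j$ is nonempty. Because there is only one round, all tuples of $\prod_j\cF_j$ have the same transcript. So this product is confusable.

We have $j\in\Gamma(B)$ exactly when $a_j\notin D_j(Y\cup B)$. These events are independent, with probabilities $p_j(B)$. By \eqref{eq:mean},
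\[
\mathbb E\,2^{|\Gamma(B)|}=\prod_{j\in\cJ}\big(1+p_j(B)\big)\le e^{\lambda|B|}.
\]
Let $t=\lambda\log e+\log(2\nu)$. Markov's inequality gives $\Pr[|\Gamma(B)|>t|B|]\le(2\nu)^{-|B|}$. The sum of these bounds over nonempty $B$ is
\[
\Big(1+\frac1{2\nu}\Big)^\nu-1\le\sqrt e-1<1.
\]
Hence some choice of the $a_j$ satisfies the hypothesis of Lemma \ref{lem:hall}. Finally,
\[
t+1=\frac{m(b+\log e)}{\delta\nu}+\log(4\nu)\le\frac{2(b+2)c}{\delta\nu}+\log(4\nu),
\]
and the theorem follows on letting $K\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:conv2}}\label{app:many}

Let $\mu$ be the uniform measure on $[w]^\ell$, and let $d$ be the Hamming distance. McDiarmid's inequality \cite{McD} states that a function that is $1$-Lipschitz with respect to $d$ exceeds its mean by at least $x\ge0$ with probability at most $e^{-2x^2/\ell}$. It implies the standard blowing-up bound
\begin{equation}\label{eq:blow}
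\mu(A)\cdot\mu\{z:d(z,A)\ge\rho\}\le e^{-\rho^2/\ell}\qquad(A\ne\emptyset,\ \rho\ge0).
\end{equation}
Indeed, let $M$ be the mean of $d(\cdot,A)$. The two factors are at most $e^{-2M^2/\ell}$ and $e^{-2(\rho-M)_+^2/\ell}$, and $M^2+(\rho-M)_+^2\ge\rho^2/2$.

\begin{proof}
Fix a $b$-bit protocol with any number of rounds. Set
\[
\gamma=\frac{\delta^2}{72},\qquad\epsilon=\frac{\gamma^2}{16},\qquad\ell=\Big\lceil\max\Big\{\sqrt\nu,\ \frac{12(b+1)}{\gamma\delta}\Big\}\Big\rceil.
\]
Lemma \ref{lem:hall} with $\cF_j=\{[\nu]\}$ and $t=m$ always gives $\alpha_\infty(b)\ge1/(3c)$. If $\ell>\nu$, then $\nu/(b+1)<12/(\gamma\delta)$, and this already proves the theorem. So assume $\ell\le\nu$, and let $w=\lfloor\nu/\ell\rfloor\ge\nu/(2\ell)$.

Fix $\ell$ disjoint blocks of $w$ versions each. We identify a word $x\in\Omega=[w]^\ell$ with the server state that consists of the $x_k$-th version of block $k$, for each $k\in[\ell]$. We consider only tuples in $\Omega^{\cJ}$.

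Induction on the rounds gives two standard facts. First, a tuple produces a given transcript exactly when each server, shown the earlier rounds of that transcript, sends the strings that the transcript prescribes. So the tuples with a given transcript form a product $\prod_{j\in\cJ}\cE_j$, which we call a \emph{cell}. Second, the states of the inactive servers are fixed, so the transcript is determined by the bits of each active server, concatenated and padded to length $b$. Hence there are at most $2^{mb}$ cells.

Call $I\subseteq[\ell]$ \emph{small} if $|I|\le\epsilon\ell$. Since $\epsilon\ln(e/\epsilon)\le2\sqrt\epsilon=\gamma/2$, the number of small sets is at most
\begin{equation}\label{eq:small}
(e/\epsilon)^{\epsilon\ell}\le e^{\gamma\ell/2}.
\end{equation}

\textbf{Step 1: A starting tuple with no popular version.} For $\cE\subseteq\Omega$, $x\in\cE$ and $I\subseteq[\ell]$, define
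\[
\cE^{x,I}=\{y\in\Omega:(x_I,y_{[\ell]\setminus I})\in\cE\}.
\]
Call $x$ \emph{thin in $\cE$} if $\mu(\cE^{x,I})<e^{-\gamma\ell}$ for some small $I$. The number $\mu(\cE^{x,I})$ is the conditional probability of $\cE$ given that the coordinates in $I$ equal $x_I$. So, for each fixed $I$, the words $x\in\cE$ with $\mu(\cE^{x,I})<e^{-\gamma\ell}$ have total measure at most $e^{-\gamma\ell}$. By \eqref{eq:small}, the thin words of $\cE$ have measure at most $e^{-\gamma\ell/2}$.

Choose a tuple $(x^j)_{j\in\cJ}$ uniformly from $\Omega^{\cJ}$. Call server $j$ thin if $x^j$ is thin in the $j$-th factor of the cell that contains the tuple. We take a union bound over cells and over sets of at least $g/3$ servers. It shows that the probability of having at least $g/3$ thin servers is at most
\begin{equation}\label{eq:thin}
2^{mb}\,2^m\,e^{-\gamma\ell g/6}\le e^{-\gamma\delta\ell m/12},
\end{equation}
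where we used $g=\delta m$ and $b+1\le\gamma\delta\ell/12$.

Let $t_0=\lceil25m/(\gamma\delta w)\rceil$, and call a tuple \emph{balanced} if no version is held by more than $t_0$ active servers. Reveal the $m\ell$ coordinates of the random tuple one at a time. At any moment, at most $m/t_0$ versions of a block have been chosen $t_0$ times. The next coordinate avoids these with probability at least $1-m/(t_0w)\ge1-\gamma\delta/25$. The tuple is therefore balanced with probability at least
\[
(1-\gamma\delta/25)^{m\ell}\ge e^{-2\gamma\delta\ell m/25}>e^{-\gamma\delta\ell m/12}.
\]
Comparing with \eqref{eq:thin}, we find a balanced tuple with fewer than $g/3$ thin servers. Fix this tuple $(x^j)_{j\in\cJ}$ and its cell $\prod_j\cE_j$.

\textbf{Step 2: Moving towards a common state.} Choose $z\in\Omega$ uniformly. Suppose that $j$ is not thin and $I$ is small. Apply \eqref{eq:blow} with $\rho=\delta\ell/6$, for which $\rho^2/\ell=2\gamma\ell$. We obtain
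\[
\Pr\big[d(z,\cE_j^{x^j,I})\ge\delta\ell/6\big]\le e^{\gamma\ell}e^{-2\gamma\ell}=e^{-\gamma\ell}.
\]
By \eqref{eq:small}, the probability that this happens for some small $I$ is at most $e^{-\gamma\ell/2}\le e^{-6/\delta}\le\delta/6$. We can thus fix $z$ so that it happens for at most $g/3$ of the servers that are not thin. Call the other servers that are not thin \emph{movable}. Fewer than $2g/3$ active servers are not movable.

Let $j$ be movable and $I$ small. Take a word of $\cE_j^{x^j,I}$ within distance $\delta\ell/6$ of $z$, and replace its coordinates in $I$ by $x^j_I$. As $\epsilon\le\delta/6$, this gives a word $y$ with
\begin{equation}\label{eq:move}
y\in\cE_j,\qquad y_I=x^j_I,\qquad d(y,z)\le\delta\ell/3.
\end{equation}
Define
\[
\cF_j=\begin{cases}\{y\in\cE_j:d(y,z)\le\delta\ell/3\}&\text{if $j$ is movable},\\ \{x^j\}&\text{otherwise.}\end{cases}
\]
These families are nonempty, by \eqref{eq:move} with $I=\emptyset$, and their product lies in one cell. In any tuple of the product, the movable servers disagree with $z$ in at most $m\delta\ell/3=g\ell/3$ positions altogether. So in some block, at most $g/3$ of them disagree with $z$. Fewer than $g/3+2g/3=g$ active servers lack the version that $z$ selects in this block, and this version is complete. Hence $\prod_j\cF_j$ is confusable.

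\textbf{Step 3: The Hall-type condition.} Let $B\subseteq[\nu]$ with $|B|\le\epsilon\ell$. The set $I$ of blocks that meet $B$ is small. Suppose that the state $x^j$ is disjoint from $B$. Then $\cF_j$ contains a state disjoint from $B$, namely the word in \eqref{eq:move} if $j$ is movable, and $x^j$ itself otherwise. So $\Gamma(B)$ contains only servers whose starting state meets $B$, and balance gives $|\Gamma(B)|\le t_0|B|$. If instead $|B|>\epsilon\ell$, then $|\Gamma(B)|\le m\le m|B|/(\epsilon\ell)$.

Lemma \ref{lem:hall} therefore applies with $t=\max\{t_0,\ m/(\epsilon\ell)\}$. Since $m\le2c$ and $w\ge\nu/(2\ell)$,
\[
\frac m{\epsilon\ell}\le\frac{2c}{\epsilon\sqrt\nu},\qquad
t_0\le1+\frac{100\,c\,\ell}{\gamma\delta\nu}\le1+\frac{200}{\gamma\delta}\max\Big\{\frac c{\sqrt\nu},\ \frac{12(b+1)c}{\gamma\delta\nu}\Big\}.
\]
Here $\gamma\delta=\Theta(\delta^3)$ and $\epsilon=\Theta(\delta^4)$. Hence
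\[
t+1=O(\delta^{-6})\cdot\max\Big\{1,\ \frac c{\sqrt\nu},\ \frac{(b+1)c}{\nu}\Big\}
\]
with an absolute implied constant. Letting $K\to\infty$ proves the theorem.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Dynamo} G. DeCandia \emph{et al.}, ``Dynamo: Amazon's highly available key-value store,'' in \emph{Proc. ACM SOSP}, 2007.
\bibitem{WC} Z. Wang and V. R. Cadambe, ``Multi-version coding: An information-theoretic perspective of consistent distributed storage,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018. arXiv:1506.00684.
\bibitem{ACLT} R. E. Ali, V. R. Cadambe, J. Llorca and A. M. Tulino, ``Fundamental limits of erasure-coded key-value stores with side information,'' \emph{IEEE Trans. Commun.}, 2020. arXiv:1805.04337.
\bibitem{ABD} H. Attiya, A. Bar-Noy and D. Dolev, ``Sharing memory robustly in message-passing systems,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{Khab} M. Khabbazian, ``Multi-version coding,'' arXiv:1503.06479, 2015.
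\bibitem{AC} R. E. Ali and V. R. Cadambe, ``Harnessing correlations in distributed erasure-coded key-value stores,'' arXiv:1708.06042, 2017.
\bibitem{CWL} V. R. Cadambe, Z. Wang and N. Lynch, ``Information-theoretic lower bounds on the storage cost of shared memory emulation,'' in \emph{Proc. ACM PODC}, 2016. arXiv:1605.06844.
\bibitem{SCCK} A. Spiegelman, Y. Cassuto, G. Chockler and I. Keidar, ``Space bounds for reliable storage: Fundamental limits of coding,'' in \emph{Proc. ACM PODC}, 2016. arXiv:1507.05169.
\bibitem{KPW} A. Kamath, E. Price and D. P. Woodruff, ``A simple proof of a new set disjointness with applications to data streams,'' arXiv:2105.11338, 2021.
\bibitem{Luby} M. Luby, ``Removing randomness in parallel computation without a processor penalty,'' \emph{J. Comput. Syst. Sci.}, vol. 47, 1993.
\bibitem{CPS} K. Censor-Hillel, M. Parter and G. Schwartzman, ``Derandomizing local distributed algorithms under bandwidth restrictions,'' arXiv:1608.01689, 2016.
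\bibitem{PVZ} J. M. Phillips, E. Verbin and Q. Zhang, ``Lower bounds for number-in-hand multiparty communication complexity, made easy,'' arXiv:1107.2559, 2011.
\bibitem{Starr} R. M. Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, vol. 37, 1969.
\bibitem{AH} R. Aharoni and P. Haxell, ``Hall's theorem for hypergraphs,'' \emph{J. Graph Theory}, vol. 35, 2000.
\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson and D. Zuckerman, ``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol. 45, 2016.
\bibitem{AGK} R. Ahlswede, P. G\'acs and J. K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol. 34, 1976.
\bibitem{Kakutani} S. Kakutani, ``A generalization of Brouwer's fixed point theorem,'' \emph{Duke Math. J.}, vol. 8, 1941.
\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.
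\end{thebibliography}
\end{document}
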